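\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumitem,hyperref,cleveref}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}
\newcommand{\op}{o_{\PP}}

\title{Overflow Despite Calm Demand in Fee Markets with Patient Users, and How to Avoid It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Overflow Despite Calm Demand in Fee Markets}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Ethereum's EIP-1559 acts as a posted price as long as all transactions that can pay the base fee fit into the block. Otherwise the block \emph{overflows}, and users are back in a first-price auction. Overflow is usually attributed to demand spikes or to large step sizes. We prove that it also occurs without either, once users wait in the mempool. With Poisson arrivals, large blocks, patient users and valuations of unbounded support and finite mean, a slow decline in demand makes a constant fraction of all blocks overflow. This holds for exponential EIP-1559 with any fixed step size, and for the deployed rule once demand falls by a factor of $1.063$. It also holds for every rule with bounded steps that meets the target over long windows and whose sensitivity to the last block is bounded below.

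We then introduce \emph{braked} EIP-1559, which lowers the fee slowly through levels that have not been posted for a long time. For regular Poisson demand, a strong enough brake and a small enough step size, with high probability it overflows only on account of surges. The number of overflows in $N$ blocks is at most a constant times the number of blocks at which demand has nearly doubled within the last $O(\log N)$ blocks. The factor two, which is the ratio of block limit to target, cannot be improved. For arbitrary arrivals with bounded valuations and sustained demand, the average block size converges exactly to the target, and patient users obtain near-optimal welfare given $O(\log N)$ extra blocks.
\end{abstract}

\section{Introduction}\label{sec:intro}

A blockchain can process only a limited number of transactions per block, and its fee market decides which ones. \emph{EIP-1559} \cite{EIP} does this with a \emph{base fee} that rises after blocks above a target size $T$ and falls after blocks below it. Blocks may hold up to $kT$ transactions, with $k=2$ in Ethereum. If everyone who is willing to pay the base fee fits within this limit, then the base fee is a posted price and bidding is straightforward \cite{Rou21}. If not, the block \emph{overflows}, and users compete through tips in the first-price auction that the reform was meant to replace.

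Two causes of overflow are understood. One is a sudden rise in demand \cite{Rou21}. The other is a step size that is too large for the demand curve, which can make the fee chaotic, whereas small steps make it converge \cite{Leo21}. Leonardos, Reijsbergen, Monnot and Piliouras \cite{Leo23} showed that chaos barely affects the \emph{average} block size. It exceeds the target by at most $6.27\%$ under the deployed rule, and equals the target under its exponential variant. They turned to averages because control of \emph{each} block, the original goal, appeared out of reach.

The theory in \cite{Leo21,Leo23} lets users leave if they miss one block. In practice, transactions wait in the mempool, and a falling fee meets all the demand that has accumulated below it. We ask whether a fee rule can then be optimal on average and also keep individual blocks from overflowing. Our answer has two parts. In both, arrivals are Poisson, transactions have unit size, and users do not revise their bids.

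First, \emph{no choice of step size achieves this for EIP-1559} (\Cref{thm:lower}). Let $T$ be large, let users be patient, and let valuations have unbounded support and finite mean. Suppose that demand varies continuously over $N\gg\sqrt T$ blocks and declines at some point. Then exponential EIP-1559 overflows in a constant fraction of the blocks, and the constant does not depend on the step size. The same holds for the deployed rule if the decline exceeds the overshoot bound of \cite{Leo23}. It also holds for any rule, with any amount of memory, that has bounded steps, meets the target over long windows, and reacts to each block with a sensitivity bounded away from zero. For EIP-1559 with small steps and $\ln N=o(T)$, any positive share of patient users is enough.

Second, \emph{a different rule achieves both} (\Cref{thm:upper,thm:worst}). Braked EIP-1559 runs the exponential update in the background. It lets the posted fee follow downwards at a speed that depends on how long ago the fee was last that low. Suppose that demand is regular (\Cref{def:regular}), the brake is strong enough and the step size is small enough. Then, with high probability, the number of overflows is at most a constant times the number of blocks at which demand has recently grown by a factor close to $k$. If demand never rises quickly, then no block is much larger than $T$, however quickly demand falls. The rule uses only past block sizes and need not know how patient users are. For arbitrary arrivals with bounded valuations and sustained demand, it keeps the exact average of \cite{Leo23}. It also keeps a welfare guarantee like that of Babaioff and Nisan \cite{BN25}, with $O(\log N)$ extra blocks in place of $O(1)$.

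\paragraph{Outline:} \Cref{sec:background} reviews earlier work and \Cref{sec:model} sets up the model. \Cref{sec:rules} defines the class of rules to which the lower bound applies, and the braked rule. \Cref{sec:analysis} contains the main results. \Cref{sec:discussion} discusses their sharpness and limits, and \Cref{sec:conclusions} concludes.

\section{Background and Related Work}\label{sec:background}

\subsubsection*{EIP-1559 and the mempool:}
Every transaction carries a max fee and a tip. It can enter a block if its max fee covers the base fee, which is burned. Until then it stays in the mempool, which the protocol cannot observe. Roughgarden \cite{Rou21} proved that straightforward bidding is optimal for single-block users who do not overbid, provided that the demand at the base fee fits into the block. This argument does not depend on how the base fee is computed from earlier blocks. Our results determine how often its hypothesis holds.

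\subsubsection*{Related work:}
Our starting point is \cite{Leo23}, and our bounds on average block sizes use its telescoping argument. The closest earlier evidence for our lower bound is experimental. The simulations in \cite{Leo21} show more periods of volatile block sizes when the pool retains more of the transactions that are priced out. Oscillations on the live network are documented in \cite{Rei21}, which proposes an adaptive step size.

For patient users and adversarial arrivals, \cite{BN25} proves that exponential EIP-1559 has near-optimal welfare given a bounded number of extra blocks, and \cite{BEN26} treats several resources. These works let the miner choose among the transactions when a block overflows, and their guarantees concern welfare rather than the frequency of overflow. Our welfare proof adapts the threshold-counting argument of \cite{BN25}. Pent-up demand is also known to create price cycles when a monopolist sets prices \cite{CGS84,Nis23}. In our setting no one maximizes revenue.

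Other update rules are studied with a view to welfare and stability \cite{FMPS21}, manipulation \cite{AGHH23}, optimal control \cite{CMW23} and regret \cite{ADM24}. In \cite{BFF26}, the exponential rule is tuned to make sustained overuse expensive. We are not aware of an earlier rule whose overflows are provably bounded in terms of demand surges when users wait. The way in which our rule probes the mempool resembles slow start in TCP \cite{Jac88}.

\section{Model and Notation}\label{sec:model}

We use the model of \cite{Leo23}, with Poisson arrivals in place of the mean-field approximation, and with a mempool.

\paragraph{Base fee and target block size:}
Blocks $n=1,\dots,N$ have target $T$ and limit $kT$, where $k>1$ and both sizes are integers. We write $x_n=\ln b_n$ for the logarithm of the base fee, and call it the fee for short.

\paragraph{Users (transactions) and valuations:}
Every transaction has unit size. It has an arrival block $j$, a deadline in $\{j,j+1,\dots,\infty\}$, and a \emph{level} $v$, which is the logarithm of its valuation and of its max fee. It is \emph{patient} if its deadline is infinite. The transactions with arrival block $j$ form \emph{cohort} $j$, and the cohorts are independent Poisson processes. Let $Th_{j,n}(v)$ be the intensity at level $v$ of the members of cohort $j$ with deadline at least $n$. Thus $h_{j,n}$ is nonincreasing in $n\ge j$. The \emph{fresh demand} at block $n$ is
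\[D_n(x)=\int_x^\infty h_{n,n}(v)\,dv .\]

\paragraph{Block sizes:}
A transaction is \emph{pending} at block $n$ if it has arrived, its deadline is at least $n$, and it is in no earlier block. It is \emph{eligible} if, in addition, $v\ge x_n$. If at most $kT$ transactions are eligible, then all are included. Otherwise the block \emph{overflows}, and the miner includes $kT$ of them. This choice may depend in any way on the transactions that have been eligible so far and on independent randomness. Let $g_n$ be the block size, and let
\[y_n=\frac{g_n-T}{T}\in[-1,k-1],\qquad G_N=\frac1N\sum_{n=1}^Ng_n .\]
We write $Y$ for the number of overflowing blocks.

\paragraph{Slow markets:}
A \emph{slow market} is given by a continuous function $\lambda:[0,1]\to(k,\infty)$, a valuation distribution and a patience distribution. Cohort $n$ has expected size $\lambda(n/N)T$. Valuations have a finite mean, and levels have a continuous survival function $\ol F$ that is positive everywhere. Hence $D_n=\lambda(n/N)\ol F$. The time from arrival to deadline is independent of the level, and is infinite with probability $p$. For slow markets we always take
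\[T\to\infty,\qquad N/\sqrt T\to\infty,\]
with the market, $x_1$ and the parameters of the rule fixed. We write $\op(N)$ for a random quantity whose ratio to $N$ tends to $0$ in probability.

\section{Fee Market Mechanisms: Base Fee Update Rules}\label{sec:rules}

An update rule computes $x_{n+1}$ from $x_1$ and $g_1,\dots,g_n$.

\paragraph{Design goals:} We want few overflows, and we want to meet the target on average over every long window. For $\omega\ge0$, a rule is \emph{$\omega$-optimal} in a slow market if every sequence of intervals $I\subseteq\{1,\dots,N\}$ satisfies
\[-\op(N)\le\sum_{n\in I}y_n\le\omega|I|+\op(N).\]

\subsection{Responsive Update Rules}

\begin{definition}[Responsive rules]\label{def:responsive}
A rule is \emph{responsive} if there are $\kappa,\beta>0$, independent of $T$ and $N$, such that the following hold after every history.
\begin{itemize}[leftmargin=*,align=left]
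\item[(R.1)] \emph{Sensitivity:} increasing $g_n$ by one increases $x_{n+1}$ by at least $\kappa/T$.
\item[(R.2)] \emph{Bounded steps:} $|x_{n+1}-x_n|\le\beta$.
\end{itemize}
\end{definition}

For every step size $d\in(0,1)$, the two rules analyzed in \cite{Leo23} are responsive:
\begin{align}
x_{n+1}&=x_n+\ln(1+dy_n),\tag{EIP-1559}\label{eq:lin}\\
x_{n+1}&=x_n+y_n\ln(1+d).\tag{EXP-1559}\label{eq:exp}
\end{align}
They remain responsive if $y_n$ is replaced by a geometric moving average, as in \cite{AGHH23}. The same is true if $d$ is chosen from a compact subinterval of $(0,1)$ on the basis of earlier blocks.

Let $\omega(d)$ be the zero of the chord of $y\mapsto\ln(1+dy)$ over $[-1,k-1]$. For $k=2$ this is the overshoot bound of \cite[Theorem 1]{Leo23}, and $\omega(1/8)<0.063$. The next lemma transfers the results of \cite{Leo23} to our model. Its proof is in Appendix~\ref{app:proofs}.

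\begin{lemma}\label{lem:eip}
In every slow market, both rules satisfy $\max_{n\le N+1}|x_n|=\op(N)$. Moreover, \eqref{eq:exp} is $0$-optimal and \eqref{eq:lin} is $\omega(d)$-optimal.
\end{lemma}

\subsection{Braked EIP-1559}

Although the protocol cannot see the mempool, it knows for how long each level has been priced out. The \emph{age} of level $v$ at block $n$ is
\[a_n(v)=\max\{0\le a\le n-1:\ x_{n-1},\dots,x_{n-a}\text{ all exceed }v\}.\]
It is nonincreasing in $v$. For $n\ge2$, it vanishes exactly when $v\ge x_{n-1}$.

\begin{definition}[Braked EIP-1559]\label{def:brake}
Fix a step size $d\in(0,1)$ and a \emph{brake exponent} $K\ge1$, and put $\eta=\ln(1+d)$. The rule keeps a \emph{shadow fee}, given by $z_1=x_1$ and $z_{n+1}=z_n+\eta y_n$. It posts the solution $x_n$ of
\begin{equation}\label{eq:brake}
x_n=z_n+\frac1K\ln(1+A_n),\qquad A_n=\int_{x_n}^\infty a_n(v)^K\,dv.\tag{BRK-1559}
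\end{equation}
\end{definition}

The right-hand side is continuous and nonincreasing in $x_n$, so there is exactly one solution. If $z_n\ge x_{n-1}$, then $x_n=z_n$. Otherwise $z_n<x_n<x_{n-1}$. We call $A_n$ the \emph{exposure} of block $n$. It measures the range of levels that the block uncovers, with much greater weight on old levels.

Put $\theta=K\eta$, and let $u_n=x_{n-1}-x_n$ be the drop in the fee, with $u_1=0$. Note that $A_n>0$ if and only if $u_n>0$.

\begin{lemma}\label{lem:brake}
For any sequence of block sizes, \eqref{eq:brake} satisfies
\begin{equation}\label{eq:rec}
1+A_{n+1}=(1+A_n)\,e^{-Ku_{n+1}-\theta y_n},
\end{equation}
and has the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $y_n\ge0$ and $u_{n+1}>0$, then $u_n>0$, $A_{n+1}\le e^{-\theta y_n}A_n$ and $u_{n+1}\le e^{-\theta y_n}u_n$.
\item $-\eta\le x_{n+1}-x_n\le\eta\max\{y_n,0\}$.
\item $z_n\le x_n\le z_n+\ln n$.
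\end{enumerate}
\end{lemma}

\begin{proof}
Equation \eqref{eq:rec} follows from $\ln(1+A_n)=K(x_n-z_n)$. Suppose that $u_n$ and $u_{n+1}$ are positive, and let $\ell=a_n(x_n)\ge1$. Then $a_n(v)\le\ell$ for $v\ge x_n$, and $a_{n+1}(v)=1+a_n(v)\ge\ell$ for $v<x_n$. Hence $A_n\le u_n\ell^K$ and $A_{n+1}\ge u_{n+1}\ell^K$, so
\begin{equation}\label{eq:ratio}
u_{n+1}/u_n\le A_{n+1}/A_n .
\end{equation}

(i) By \eqref{eq:rec}, $0<A_{n+1}\le e^{-\theta y_n}A_n$. Thus $u_n>0$, and \eqref{eq:ratio} applies.

(ii) If $u_{n+1}>\eta$, then \eqref{eq:rec} and $y_n\ge-1$ give $0<A_{n+1}<A_n$. So $u_n>u_{n+1}>\eta$ by \eqref{eq:ratio}. Repeating this step contradicts $u_1=0$. For the upper bound, if $x_{n+1}>x_n$, then $x_{n+1}=z_n+\eta y_n\le x_n+\eta y_n$.

(iii) By (ii) and $\eta<1$, we have $1\le1+A_n\le1+(n-1)^K\le n^K$. \qed
\end{proof}

\section{Analysis: Bounds on Overflow}\label{sec:analysis}

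\subsection{Responsive Rules}

\begin{theorem}\label{thm:lower}
Consider a slow market with $p>0$ in which $\lambda(t_1)>\lambda(t_2)$ for some $t_1<t_2$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $p\lambda(t_1)>(1+\omega)\lambda(t_2)$. There is a constant $c>0$, depending only on $\lambda,p,\omega$ and $k$, such that every responsive $\omega$-optimal rule satisfies
\[\PP(Y\ge cN)\to1 .\]
\item Suppose that $\ln N=o(T)$. There are $c,d_0>0$, depending only on the market and $k$, such that \eqref{eq:lin} and \eqref{eq:exp} satisfy $\PP(Y\ge cN)\to1$ for every $d\in(0,d_0)$.
\end{enumerate}
\end{theorem}

In words, neither smaller steps nor slower changes in demand make overflow rare. For example, let $k=2$ and $p=1$, and let demand halve during a small fraction of the period, around its middle. The proof then gives a constant close to $1/24$ for \eqref{eq:exp}, whatever the step size.

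The reason is as follows. A busy period leaves of the order of $NT$ transactions in a bounded range of levels. To serve them at most $kT$ at a time, the fee must be placed with precision of order $1/N$. A responsive rule passes the sampling noise of the last block into the fee, and this noise has order $1/\sqrt T$. Miners could reshape the backlog through their choices in overflowing blocks, so the next lemma assumes nothing about its shape.

Let $\mathcal G_n$ be generated by the cohorts $1,\dots,n$, including their deadlines, and by the contents of blocks $1,\dots,n$.

\begin{lemma}\label{lem:wall}
Consider a responsive rule in a slow market, and fix levels $v<v'$. Let $m<N$, and let $S$ be a $\mathcal G_m$-measurable set of transactions from cohorts $1,\dots,m$ with levels in $[v,v']$. Then at most $2Y+\op(N)$ of the blocks $m+1,\dots,N$ overflow or contain a member of $S$.
\end{lemma}

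\begin{proof}
Partition $[v,v']$ into $M=\lceil(N\sqrt T)^{1/2}\rceil$ strips of equal width. For $n>m$, let $C_n$ be the highest strip that holds a member of $S$ pending at block $n$, with $C_n=\emptyset$ if there is none. Then $C_n$ is $\mathcal G_{n-1}$-measurable. It only moves down, so it changes at most $M$ times. For $m<n<N$, let $E_n$ be the event that block $n$ does not overflow and $x_{n+1}$ lies in the closure of $C_n$.

Suppose that block $n+1$ contains a member of $S$, that neither block $n$ nor block $n+1$ overflows, and that $C_n=C_{n+1}=C_{n+2}$. The included member shows that $x_{n+1}\le\sup C_n$. Some member of $S$ in $C_n$ is still pending at block $n+2$. It was therefore not eligible at block $n+1$, so $x_{n+1}>\inf C_n$. Hence $E_n$ occurs. The number of blocks in the statement is thus at most
\[2Y+1+2M+\sum_{m<n<N}\mathbf 1(E_n).\]

Now condition on $\mathcal G_{n-1}$. By (R.2), $E_n$ is impossible unless $x_n\le v'+\beta$. In that case, the number of eligible transactions at block $n$ is a constant plus a Poisson variable with mean at least $T\ol F(v'+\beta)$. It takes any given value with probability $O(T^{-1/2})$. On $E_n$ this number equals $g_n$. By (R.1), at most $1+(v'-v)T/(\kappa M)$ values of $g_n$ put $x_{n+1}$ in the closure of $C_n$. So $\PP(E_n)=O(T^{-1/2}+\sqrt T/M)$, uniformly in $n$. Both $\sqrt T/M$ and $M/N$ tend to $0$, and Markov's inequality concludes the proof. \qed
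\end{proof}

\begin{lemma}\label{lem:backlog}
Consider a responsive $\omega$-optimal rule in a slow market, and fix a level $v$ and $\delta>0$. Let $J$ be an interval of blocks after block $m$ on which $D_n(v)\le1-\delta$. Let $Q$ be the number of patient transactions from cohorts $1,\dots,m$ that have level at least $v$ and are not in the first $m$ blocks. Then
\[2kY\ge\min\{Q/T,\ \delta|J|\}-\op(N).\]
\end{lemma}

\begin{proof}
Fix $v'>v$, and let $U$ be the number of all arrivals with level above $v'$. Then $U/T\le N\ol F(v')\max\lambda+\op(N)$. Let $S_1$ consist of the transactions counted by $Q$ with level at most $v'$. Let $S_2$ consist of all transactions with level in $[v,v']$ that arrive before $J$.

If all of $S_1$ is included by block $N$, then \Cref{lem:wall} gives
\[Q-U\le|S_1|\le kT\,(2Y+\op(N)).\]
Otherwise some member of $S_1$ is pending throughout $J$ and is never included. Every block of $J$ that does not overflow then has a fee above $v$. If such a block contains no member of $S_2$, then each of its transactions either is counted by $U$, or arrived during $J$ with level at least $v$. There are at most $T((1-\delta)|J|+\op(N))$ of the latter. By $\omega$-optimality and \Cref{lem:wall} applied to $S_2$,
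\[|J|-\op(N)\le\sum_{n\in J}\frac{g_n}T\le2kY+\frac UT+(1-\delta)|J|+\op(N).\]
In both cases $2kY\ge\min\{Q/T,\delta|J|\}-U/T-\op(N)$. The claim follows because $\ol F(v')$ can be made arbitrarily small. \qed
\end{proof}

\begin{proof}[of \Cref{thm:lower}]
(i) Choose $v$ such that $\ol F(v)$ is the midpoint of $(1+\omega)/(p\lambda(t_1))$ and $1/\lambda(t_2)$. By continuity, there are $\delta,\tau>0$ that depend only on $\lambda,p,\omega$, and intervals $I$ before $J$ of $\lfloor\tau N\rfloor$ blocks each, such that
\[pD_n(v)\ge1+\omega+\delta\ \text{ on }I,\qquad D_n(v)\le1-\delta\ \text{ on }J.\]
Let $m$ be the last block of $I$. Up to errors of size $T\op(N)$, at least $(1+\omega+\delta)|I|T$ patient transactions with level at least $v$ arrive during $I$, and the blocks of $I$ hold at most $(1+\omega)|I|T$ transactions. So $Q/T\ge\delta|I|-\op(N)$, and \Cref{lem:backlog} gives $Y\ge\delta\tau N/(2k)-\op(N)$.

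(ii) Choose $v<v_1$ with $1/\lambda(t_1)<\ol F(v_1)<\ol F(v)<1/\lambda(t_2)$. By continuity, there are $s,\tau>0$ and $\delta\in(0,k-1)$, and intervals $I$ before $J$ of $\lfloor\tau N\rfloor$ blocks each, such that
\[D_n(v_1+s)\ge1+2\delta\ \text{ on }I,\qquad D_n(v)\le1-\delta\ \text{ on }J.\]
Choose $d_0$ so small that one update changes the fee by at most $s$. By the Chernoff bound and $\ln N=o(T)$, with probability tending to $1$ every cohort in $I$ has at least $(1+\delta)T$ members with level at least $v_1+s$. During $I$, the fee then rises by at least a fixed positive amount whenever $x_n\le v_1+s$.

By \Cref{lem:eip}, the fee enters $I$ at height at least $-\op(N)$. So, with probability tending to $1$, it exceeds $v_1$ within the first half of $I$, and stays above $v_1$ until the last block $m$ of $I$. The patient arrivals of the second half with levels in $[v,v_1]$ are then all counted by $Q$. Thus $Q/T\ge p\,(\ol F(v)-\ol F(v_1))\tau N/2-\op(N)$, and \Cref{lem:eip,lem:backlog} give the claim. \qed
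\end{proof}

\subsection{Braked EIP-1559}

For the upper bound we leave the setting of slow markets. Demand may now jump at any block, and the bound holds for all finite $T$ and $N$.

\begin{definition}[Regular markets]\label{def:regular}
Let $L\ge k$ and $\ul x<\ol x$. A market is \emph{$L$-regular} with range $[\ul x,\ol x]$ if the following hold for all $j\le n\le N$ and all levels.
\begin{itemize}[leftmargin=*,align=left]
\item[(D.1)] \emph{Bounded demand:} $h_{j,n}\le L$, $D_n\le L$, $D_n(\ul x)\ge k$ and $D_n(\ol x)\le1/2$.
\item[(D.2)] \emph{No cliffs:} $h_{j,n}(v)\le e^{L(v'-v)}h_{j,n}(v')$ whenever $v\le v'$.
\item[(D.3)] \emph{Comparable cohorts:} $h_{j,n}(v)\le L\,h_{j',n}(v)$ whenever $j<j'<n$.
\end{itemize}
\end{definition}

These conditions restrict the arrivals. They place no bound on the size of the mempool. For example, let $h_{j,n}(v)=\lambda_jf(v)\pi(n-j)$, where $(\lambda_j)$ is any sequence in a compact subset of $(k,\infty)$, $f$ is a bounded density, and $\pi$ is the survival function of \emph{any} patience distribution. Then (D.1) and (D.3) hold for a suitable range and a suitable $L$ that do not depend on $\pi$. For large $L$, (D.2) holds for Pareto and log-logistic valuations. For exponential, gamma and lognormal valuations it holds for $v'\le\ol x$.

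Given $\Lambda\ge1$ and $W>0$, call $n$ a \emph{$(\Lambda,W)$-surge block} if $D_n(x)>\Lambda D_m(x)$ for some $x$ and some earlier block $m\ge n-W$.

\begin{theorem}\label{thm:upper}
Let $\varepsilon\in(0,1]$ and $1\le\Lambda\le k-\varepsilon$, and put $\gamma=\varepsilon/(20k)$. Consider an $L$-regular market, and run \eqref{eq:brake} with
\[K\ge\frac{2L}{\gamma^2},\qquad K\eta\le\frac{\gamma}{kL},\]
from a fee $x_1\le\ol x$ with $D_1(x_1)\le1$. Let $Z$ be the number of $(\Lambda,W)$-surge blocks, where $W=(\ol x-\ul x+\ln N+2)/(\eta\gamma)$. With probability at least $1-2Ne^{-\gamma^2T/(8L)}$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $Y\le11LZ/\varepsilon$.
\item If $Z=0$, then $g_n<(\Lambda+\varepsilon)T$ and $\ul x\le x_n\le\ol x$ for all $n\le N$.
\end{enumerate}
If $Z=0$, then (D.2) is needed only for $v'\le\ol x$.
\end{theorem}

In words, every overflow can be charged to a recent rise of fresh demand by a factor above $\Lambda$, and we may take $\Lambda=k-\varepsilon$. This includes overflows caused much later by transactions that a surge left behind. A fall in demand is never charged.

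To prove this, call a transaction \emph{new} in the first block in which it is eligible, and let $\nu_n$ be the number of new transactions in block $n$. A member of cohort $j\le n$ with level $v$ is new in block $n$ exactly when $v\ge x_n$, its deadline is at least $n$, and $n-j\le a_n(v)$.

Condition on the new transactions and the contents of blocks $1,\dots,n-1$. This fixes $x_1,\dots,x_n$, for which there are finitely many possibilities. For fixed fees, the new transactions of different blocks are the points of the Poisson process in disjoint regions, and the conditioning involves only the first $n-1$ regions. Hence $\nu_n$ is conditionally Poisson with mean $T\mu_n$, where
\[\mu_n=D_n(x_n)+R_n,\qquad R_n=\int_{x_n}^\infty\sum_{a=1}^{a_n(v)}h_{n-a,n}(v)\,dv .\]
The term $R_n$ is the demand released from the mempool. By (D.1), $R_n\le LA_n$. Call block $n$ \emph{typical} if $|\nu_n/T-\mu_n|\le\gamma$. The core of the proof is the following deterministic statement.

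\begin{lemma}\label{lem:core}
Under the assumptions of \Cref{thm:upper}, suppose that blocks $1,\dots,n-1$ are typical. Then $R_n\le2$. If $n$ is not a surge block, then $\mu_n\le\Lambda+11k\gamma$.
\end{lemma}

\begin{proof}
We may assume that $\mu_n>1+2\gamma$. Since $\mu_1\le1$, there is a last block $m<n$ with $\mu_m\le1+2\gamma$. We have $g_i\ge\min\{kT,\nu_i\}$ and $k-1\ge\gamma$, so
\begin{equation}\label{eq:run}
y_i\ge\gamma\qquad\text{for }m<i<n .
\end{equation}

\emph{Step 1: the fee hardly falls after block $m$.} Put $\rho=\eta/(1-e^{-\theta\gamma})$. Since $\theta\gamma\le1$, we have $\eta\le\rho\le2/(K\gamma)\le\gamma/L$. By \eqref{eq:run} and \Cref{lem:brake}(i) and (ii), $u_i\le\eta e^{-\theta\gamma(i-m-1)}$ for $m<i\le n$. Hence
\begin{equation}\label{eq:drop}
x_n\ge x_m-\rho .
\end{equation}
If $u_n>0$, then \Cref{lem:brake}(i) also gives $u_{m+1}\ge\dots\ge u_n>0$ and $A_n\le A_{m+1}$. By \eqref{eq:rec}, $1+A_{m+1}\le e^\theta(1+A_m)$. So in this case
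\begin{equation}\label{eq:descent}
(n-m)u_n\le\rho,\qquad A_n\le e^\theta A_m+2\theta .
\end{equation}

\emph{Step 2: $n-m\le W$.} If $u_n>0$, then $x_n<x_m$ by Step 1. If $u_n\le0$, then $R_n=0$, so $D_n(x_n)>1$ and $x_n<\ol x$. Also $x_m>\ul x$, because $D_m(x_m)\le1+2\gamma<k$. In both cases $x_n-x_m\le\ol x-\ul x$. By \eqref{eq:run} and \Cref{lem:brake}(iii),
\[\eta\gamma(n-m-1)-\eta\le z_n-z_m\le\ol x-\ul x+\ln N .\]
This gives $n-m\le W$.

\emph{Step 3: the released demand hardly grows.} We claim that
\begin{equation}\label{eq:release}
R_n\le e^{3\gamma}R_m+4\gamma .
\end{equation}
If $u_n\le0$, then $R_n=0$. If $u_n>0$ and $A_m=0$, then $R_n\le LA_n\le2L\theta\le2\gamma$. So let $u_n>0$ and $A_m>0$, in which case $x_n<x_{n-1}<\dots<x_{m-1}$. Define
\[H(v,\ell)=\sum_{a=1}^{\ell}h_{m-a,m}(v).\]
For $v\in[x_n,x_{n-1})$ we have $a_n(v)=n-m+a_m(v)$. By \eqref{eq:descent}, the cohorts $m,\dots,n-1$ contribute at most $L(n-m)u_n\le\gamma$ to $R_n$. For the earlier cohorts we use $h_{j,n}\le h_{j,m}$, and obtain
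\begin{equation}\label{eq:split}
R_n\le\gamma+\int_{x_n}^{x_{n-1}}H(v,a_m(v))\,dv .
\end{equation}

The exponent $K$ now ensures that entering older levels cannot raise the demand released per unit of exposure by much. For $\ell\ge1$, (D.3) gives $h_{m-\ell-1,m}(v)\le LH(v,\ell)/\ell$. Since $K\ge L$, Bernoulli's inequality yields
\[H(v,\ell+1)\le(1+L/\ell)H(v,\ell)\le(1+1/\ell)^KH(v,\ell).\]
So $H(v,\ell)/\ell^K$ is nonincreasing in $\ell$. For $v<x_{m-1}$ put
\[\psi(v)=H(v,a_m(v))/a_m(v)^K .\]
If $v\le v'<x_{m-1}$, then $a_m(v)\ge a_m(v')\ge1$, and by (D.2)
\[\psi(v)\le\frac{H(v,a_m(v'))}{a_m(v')^K}\le e^{L(v'-v)}\psi(v').\]
Take $v\in[x_n,x_{n-1})$ and $v'\in[x_m,x_{m-1})$. Then $0\le v'-v\le\rho+\eta\le2\gamma/L$. Averaging over $v'$ with weight $a_m(v')^K$ gives $\psi(v)\le e^{2\gamma}R_m/A_m$. We insert this in \eqref{eq:split}, and use $a_m(v)\le a_n(v)$, then \eqref{eq:descent} and $R_m\le LA_m$:
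\[R_n\le\gamma+e^{2\gamma}\frac{R_m}{A_m}A_n\le\gamma+e^{2\gamma}\left(e^\theta R_m+2L\theta\right).\]
As $\theta\le L\theta\le\gamma\le1/20$, this proves \eqref{eq:release}.

\emph{Step 4: conclusion.} From \eqref{eq:release} and $R_m\le1+2\gamma$ we get $R_n\le2$. If $n$ is not a surge block, then Step 2, \eqref{eq:drop} and (D.1) give
\[D_n(x_n)\le\Lambda D_m(x_n)\le\Lambda\,(D_m(x_m)+\gamma).\]
Adding \eqref{eq:release} and using $e^{5\gamma}\le1+6\gamma$, we find
\[\mu_n\le\Lambda e^{3\gamma}\mu_m+5k\gamma\le\Lambda e^{5\gamma}+5k\gamma\le\Lambda+11k\gamma,\]
as claimed. \qed
\end{proof}

\begin{proof}[of \Cref{thm:upper}]
If blocks $1,\dots,n-1$ are typical, then $\mu_n\le L+2\le3L$ by \Cref{lem:core}. A Poisson variable with mean $\mu$ deviates from it by more than $t$ with probability at most $2e^{-t^2/(2(\mu+t))}$. So block $n$ is the first atypical block with probability at most $2e^{-\gamma^2T/(8L)}$. From now on, assume that all blocks are typical.

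(i) Every block has $\nu_n\le4LT$. A block that is not a surge block has
\begin{equation}\label{eq:calm}
\nu_n\le(\Lambda+12k\gamma)T=(\Lambda+0.6\varepsilon)T\le(k-0.4\varepsilon)T .
\end{equation}
Each included transaction is new exactly once, so $\sum_ng_n\le\sum_n\nu_n$. Blocks that do not overflow have $g_n\ge\nu_n$. Hence the sum of $kT-\nu_n$ over the overflowing blocks is at most $0$. This gives $0.4\varepsilon(Y-Z)\le4LZ$, and (i) follows.

(ii) If $Z=0$, then \eqref{eq:calm} shows by induction that no block overflows and that $g_n=\nu_n<(\Lambda+\varepsilon)T$. Moreover $D_n(x_n)\le\mu_n<k$, so $x_n>\ul x$. Suppose now that $x_n\le\ol x$. If $x_n\le\ol x-k\eta$, then $x_{n+1}\le\ol x$ by \Cref{lem:brake}(ii). Otherwise $D_n(x_n)\le1/2+Lk\eta\le1/2+\gamma$, so $y_n\le R_n\le LA_n$. Since also $y_n\le k\le L$,
\[\theta y_n\le\gamma\min\{1,A_n\}\le\ln(1+A_n).\]
This says that $z_{n+1}\le x_n$, and so $x_{n+1}\le x_n\le\ol x$.

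Finally, \Cref{lem:core} for block $n$ uses (D.2) only at levels below an earlier fee. If $Z=0$, then the induction in (ii) keeps all fees at most $\ol x$ up to the first atypical block. So (D.2) is never used above $\ol x$. \qed
\end{proof}

\subsection{Average Block Sizes and Welfare}

A high fee would avoid overflow by wasting capacity. The next theorem shows that the brake does not do this. It makes no probabilistic or regularity assumptions. The \emph{welfare} of a set of blocks is the sum of the valuations of their transactions.

\begin{theorem}\label{thm:worst}
Run \eqref{eq:brake} with any $d\in(0,1)$ and $K\ge1$ on an arbitrary sequence of finite cohorts, with arbitrary choices in overflowing blocks. Put $B=\max_{n\le N}x_n-\min_{n\le N}x_n$ and
\[\Delta=k+\frac{B+\ln N}{\eta},\qquad\Gamma=\left\lceil\frac{k\Delta}{k-1}\right\rceil,\qquad\rho_0=\eta+\frac1{K(k-1)} .\]
\begin{enumerate}[label=(\roman*)]
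\item Every interval $I\subseteq\{1,\dots,N\}$ has $|\sum_{n\in I}y_n|\le\Delta$. In particular, $|G_N-T|\le\Delta T/N$.
\item If all transactions are patient, then the welfare of the first $N$ blocks is at least $e^{-\rho_0}$ times that of any offline schedule for the first $N-\Gamma$ blocks with at most $T$ transactions per block. If no block overflows, then the factor is $1$.
\item Suppose that all levels are at most $\ol x$, that each cohort has at least $kT$ members with level at least $\ul x$, and that $x_1\in[\ul x,\ol x]$. Then $B\le\ol x-\ul x+\rho_0+k\eta$, so $\Delta$ and $\Gamma$ are $O(\log N)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. Together, the three theorems separate the rules in the same market and at the same step size.

\begin{corollary}\label{cor:separation}
Consider a slow market with $p>0$, with $\lambda(t_1)>\lambda(t_2)$ for some $t_1<t_2$, and with exponential, gamma, lognormal or finite-mean Pareto valuations. Let $\lambda(0)\ol F(x_1)<1$, $\ln N=o(T)$ and $0<\varepsilon\le\min\{1,(k-1)/2\}$. There are $c,d_0>0$ and $K\ge1$ such that, for every $d\in(0,d_0)$, the following hold with probability tending to $1$.
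\begin{enumerate}[label=(\roman*)]
\item Under \eqref{eq:lin} and \eqref{eq:exp}, at least $cN$ blocks overflow.
\item Under \eqref{eq:brake}, no block overflows, and
\[\max_{n\le N}g_n<(1+2\varepsilon)T,\qquad\frac{G_N}T=1+O\!\left(\frac{\log N}N\right),\qquad\frac1N\sum_{n=1}^N|y_n|\le5\varepsilon .\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is \Cref{thm:lower}(ii). For (ii), take $\Lambda=1+\varepsilon$. Choose a range with $\ol x\ge x_1$ and a constant $L$ as in the example after \Cref{def:regular}, and then choose $K$ and $d_0$ to satisfy \Cref{thm:upper}. Since $W=o(N)$ and $\lambda$ is uniformly continuous, $Z=0$ and $D_1(x_1)\le1$ for large $N$. Now \Cref{thm:upper} and \Cref{thm:worst}(i) give all but the last bound. That bound follows from $|y_n|=2\max\{y_n,0\}-y_n$. \qed
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsubsection{Sharpness}
\Cref{thm:upper} tolerates abrupt rises in demand by any factor $\Lambda<k$. Beyond $k$, every rule must either overflow or waste capacity, even if no user waits.

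\begin{proposition}\label{prop:sharp}
Let $\Lambda>k$ and $\lambda_0>k$, and fix any valuation distribution. There are $c,C>0$ with the following property. For all large $T$, every $N$ and every rule, there is a sequence $\lambda_n\in\{\lambda_0,\Lambda\lambda_0\}$ such that the market with $D_n=\lambda_n\ol F$ and immediate deadlines has $\E[N(1-G_N/T)+CY]\ge cN$.
\end{proposition}

\begin{proof}
Fix $r\in(k/\Lambda,1)$ and let $q=(1-r)/(2k)$. Draw the $\lambda_n$ independently, with probability $q$ for the high value. Then $x_n$ is independent of $\lambda_n$. If $\lambda_0\ol F(x_n)\ge r$, then block $n$ overflows with conditional probability at least $q/2$ for large $T$. So the expected number of such blocks is at most $2\E Y/q$. In any other block, the conditional mean of $g_n/T$ is at most $r+qk=(1+r)/2$. Therefore $\E[NG_N/T]\le(1+r)N/2+2k\,\E Y/q$. By averaging, some sequence satisfies the claim with $c=(1-r)/2$ and $C=2k/q$. \qed
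\end{proof}

The braked rule has bounded steps and meets the target, so it escapes \Cref{thm:lower} only by giving up (R.1). When its fee descends through old levels, it barely reacts to the last block. In the markets of \Cref{thm:lower}(i), every optimal rule with bounded steps and few overflows must give up (R.1) as well.

\subsubsection{Generality and Limitations}
The lower bound is asymptotic and needs a decline in demand. It says nothing about constant demand. In its proof, patient users only need to wait until the end of the period.

The constants in \Cref{thm:upper} are conservative. The step sizes that it covers are far below Ethereum's $d=1/8$, and the window $W$ is correspondingly long. We make no claim about overflow under the brake at deployed step sizes, and we have not tested it on data. The step size must be small relative to the regularity constant $L$, so the brake is not a remedy for arbitrarily steep demand curves. We also do not treat strategic miners, or users who revise their bids as the fee moves.

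The braked rule needs more state than EIP-1559. The function $a_n$ is a step function whose breakpoints are the past fees that lie below all later ones. These can be kept on a stack, which each fee enters once and leaves at most once, but the stack may grow with $n$.

\section{Conclusions}\label{sec:conclusions}

The guarantees of \cite{Leo23} on average block sizes survive the addition of a mempool, but they conceal a failure in individual blocks. With patient users and slowly declining demand, responsive rules can meet the target only by overflowing in a constant fraction of blocks. The history of the fee contains enough information to prevent this. In regular markets and with small steps, braked EIP-1559 overflows only on account of surges, and without them it keeps both the average and the individual blocks under control. It remains open whether this is possible with a bounded number of state variables, without the $\log N$ terms, or with users who time their bids strategically.

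\appendix
\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[of \Cref{lem:eip}]
Let $\beta$ bound the steps of the rule, and let $V$ be the highest level that arrives in the period. Valuations have a finite mean, so $\E e^V=O(NT)$. Since $\ln(NT)=o(N)$, it follows that $\max\{V,0\}=\op(N)$. If $x_n>V$, then block $n$ is empty and the fee falls. Hence $x_n\le\max\{x_1,V+\beta\}$.

Next, choose $\ul x$ with $\ol F(\ul x)\min\lambda\ge k$. If $x_n\le\ul x$, then the fee falls only if cohort $n$ has fewer than $T$ members with level at least $\ul x$. By Chebyshev's inequality this has probability $O(1/T)$, so the number $X$ of such cohorts is $\op(N)$. We have $x_n\ge\min\{x_1,\ul x\}-\beta(1+X)$, which proves the first claim.

For \eqref{eq:exp}, $\sum_{n\in I}y_n$ telescopes to a difference of two fees divided by $\ln(1+d)$. It is therefore $\op(N)$. For \eqref{eq:lin}, we argue as in \cite{Leo23}. Concavity gives
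\[\sigma\,(y_n-\omega(d))\le x_{n+1}-x_n\le d\,y_n,\]
where $\sigma>0$ is the slope of the chord. Summing over $I$ completes the proof. \qed
\end{proof}

\begin{proof}[of \Cref{thm:worst}]
(i) By \Cref{lem:brake}(iii) and $|z_{N+1}-z_N|\le k\eta$, any two of $z_1,\dots,z_{N+1}$ differ by at most $B+\ln N+k\eta=\eta\Delta$. The sum $\eta\sum_{n\in I}y_n$ is such a difference.

For the other parts we use the following fact.
\begin{itemize}
\item[$(*)$] If $x_i\ge v$ and every later block with a fee below $v$ has size $kT$, then all later fees are at least $v-\rho_0$.
\end{itemize}
To see this, consider a maximal stretch of blocks after $i$ with fees below $v$. The drop into the stretch is at most $\eta$, and every further step within it follows a block with $y_n=k-1$. By \Cref{lem:brake}(i), the positive drops sum to at most $\eta/(1-e^{-\theta(k-1)})$. This is at most $\rho_0$, because $1/(1-e^{-t})\le1+1/t$ for $t>0$.

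(ii) Put $N_0=N-\Gamma$, which we may assume to be positive, and fix a level $v$. Let $m$ be the last block that does not overflow and has $x_m\le v$, with $m=0$ if there is none. Let $P$ be the number of transactions with level at least $v$ in cohorts $1,\dots,m$. The rule includes all of them by block $m$. The offline schedule includes at most $P+T\max\{N_0-m,0\}$ transactions with level at least $v$. We claim that the rule includes at least this many with level at least $v-\rho_0$.

This is clear if $m\ge N_0$, so let $m<N_0$. Every block after $m$ with a fee of at most $v$ overflows. Let $r\ge0$ be the number of consecutive such blocks directly after $m$. By (i), $r\le\Delta/(k-1)$, so $N-m-r\ge N_0-m+\Delta$. Block $m+r+1$ has a fee above $v$. By $(*)$, the blocks $m+r+1,\dots,N$ all have fees of at least $v-\rho_0$. By (i), they hold at least $T(N-m-r-\Delta)\ge T(N_0-m)$ transactions. This proves the claim. If no block overflows, then all fees after block $m$ exceed $v$, and the claim holds with $0$ in place of $\rho_0$.

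The welfare of any schedule is the integral, against $e^v\,dv$, of the number of its transactions with level at least $v$. Integrating the claim proves (ii).

(iii) Blocks with a fee below $\ul x$ have size $kT$, so $x_n\ge\ul x-\rho_0$ by $(*)$. Blocks with a fee above $\ol x$ are empty, so $x_n\le\ol x+k\eta$ by \Cref{lem:brake}(ii). \qed
\end{proof}

\end{document}
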